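# Random Triggering Is Order-Optimal for Finite-Horizon Min-max Control of Decoupled Agents on a Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the order of online communication that min-max distributed model predictive control (DMPC) needs over a fixed horizon. The $M$ agents are dynamically decoupled, nonlinear, compactly constrained and possibly all different. A quadratic formation cost couples them on an equally weighted graph of minimum degree $\delta$. They know all models and initial states and their own past disturbances. They share a broadcast channel and a random seed independent of the disturbances.

A scheme is constructed in which each agent transmits with probability $O(1/\delta)$ per step. It always meets the constraints. With high probability, it comes within any prescribed per-agent tolerance of the min-max cost under full communication with the same delay. The hidden constant depends only on the normalized tolerance, the horizon and the state dimension, but it can be very large.

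Deterministic triggering cannot do this: for uniformly bounded agents, $o(M)$ worst-case messages gain only $o(M)$ over deterministic silence. With a seed and no messages, the loss is at most a factor of two plus $O(\delta^{-1/2})$ per agent. A family of linear agents shows that both the order $1/\delta$ and the factor two are sharp.

## I. Introduction

In DMPC of multi-agent systems (MAS), agents with separate dynamics cooperate by exchanging predicted trajectories [1]. Min-max formulations [2] add robustness to disturbances and parametric uncertainty. Wei, Zhang and Shi [3] combine the two with a self-triggered scheduler and a consistency constraint. They establish feasibility and practical stability under delays, and their simulations show that about half of the messages can be dropped with little loss. That observation raises the question studied here: how many messages does near-optimal worst-case cooperation require, and how should they be triggered?

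Existing performance guarantees address other settings.

- For independent Brownian noise and convex costs, Jackson and Lacker [4] bound the loss from having no communication, and their bound vanishes as the degree grows. Adversarial disturbances can be correlated across agents, and we show that the loss then need not vanish.
- Subsampling of agents is analyzed for homogeneous stochastic populations in [5]. Robust mean-field control [6] and common randomness in team games [7] are studied under linear-quadratic or exchangeable structure.
- In robust network control, local information exchange is shown in [8] to be a conservative approximation of centralized control.
- An event trigger with a prescribed linear-quadratic performance ratio is designed in [9] for identical linear agents. A worst-case limitation of event triggering for a single linear plant is proved in [10].

To our knowledge, no matching communication bounds are available for the min-max control of heterogeneous, constrained, nonlinear agents. The contributions are as follows. All of them concern a fixed horizon and the information model of Section II.

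- A randomly triggered scheme approaches the full-communication min-max cost, for any bounded delay, using $O(M/\delta)$ broadcasts (Theorem 1). This order cannot be improved in general (Theorem 4).
- On every instance, a deterministic event- or self-triggered rule with at most $m$ messages improves on deterministic silence by $O(\sqrt{mM})$ (Theorem 2). Such rules can therefore need a factor of order $\delta$ more messages than random ones.
- The loss from silence is bounded by the largest eigenvalue of the normalized coupling matrix, which is at most two, up to a term that vanishes with the degree. For convex agents and positive definite coupling, a purely multiplicative bound holds on every network (Theorem 3). The constant two is sharp (Theorem 4).

Several tools are borrowed. Steering a system along a simulated one is the control with a guide of Krasovskii and Subbotin [11]. Lemma 4 adapts the boosting argument of [12] and is close in spirit to nondeterministic property testing [13]. Spectral nets like that of Lemma 3 appear in mean-field theory [14]. Lemma 6 uses Maurer's contraction step [15], and the convex bound uses the Hoeffding decomposition [16].

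Section II states the problem and Section III gives the controllers. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_Q^2=x^{\mathrm T}Qx$. For a symmetric matrix $B$, $\bar\lambda(B)$ is its largest eigenvalue, and $B_+$ is obtained by replacing its negative eigenvalues with zero.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Lemma 1** [17]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If a real function $F(x,y)$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

**Lemma 2** (see [18]). Let $\alpha,p\in(0,1]$.

1. (Exponential weights.) Let $\phi^1,\dots,\phi^K$ be $[-1,1]$-valued functions on a set of at most $A$ points, where $A\ge2$. Put $\beta=\sqrt{2\log A/K}$, and let $\nu^r$ be the distribution proportional to $\exp(\beta\sum_{l<r}\phi^l)$. Then $\frac1K\sum_r\mathbb E_{\nu^r}\phi^r\ge\max\frac1K\sum_r\phi^r-\beta$.
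2. (Hoeffding.) The average of $M$ independent $[-1,1]$-valued variables differs from its mean by more than $\alpha$ with probability at most $2e^{-\alpha^2M/2}$.
3. (Bernstein.) Keep each of $M$ numbers in $[-1,1]$ independently with probability $p$. The kept sum divided by $pM$ differs from the average of all $M$ numbers by more than $\alpha$ with probability at most $2e^{-\alpha^2pM/3}$.

Agent $i\in\{1,\dots,M\}$ starts from a given state and obeys
$$x_i(t+1)=f_{i,t}(x_i(t),u_i(t),d_i(t)),\qquad 0\le t<N,$$
subject to $x_i(t)\in\mathbb X_{i,t}\subset\mathbb R^n$ and $u_i(t)\in\mathbb U_{i,t}$. The set $\mathbb X_{i,N}$ is the terminal set. The uncertainty $d_i(t)$ ranges over an arbitrary nonempty set $\mathbb D_{i,t}$. We write $d_i$ for the whole sequence and $d=(d_1,\dots,d_M)$.

A *local policy* gives each $u_i(t)$ as a function of $d_i(0),\dots,d_i(t-1)$. Let $\Pi_i$ be the set of local policies that meet the constraints for every $d_i$. Agent $i$ has a local cost $\ell_i\ge0$, which depends on its state and input trajectories. It also has an output $y_i\in\mathbb R^k$, which is linear in its state trajectory.

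**Assumption 1.** The sets $\mathbb X_{i,t}$ and $\mathbb U_{i,t}$ are compact, $f_{i,t}$ and $\ell_i$ are continuous in the states and inputs, and $\Pi_i\ne\emptyset$.

Fix $b>0$ such that $\ell_i\le b$ and $\|y_i\|^2\le b$ on all feasible trajectories. By Tychonoff's theorem, $\Pi_i$ is compact under pointwise convergence. The condition $\Pi_i\neq\emptyset$ is needed even for centralized feasibility: fixing the other agents' disturbances in a feasible joint policy gives a member of $\Pi_i$.

The agents are called *convex* if, in addition, $f_{i,t}$ is affine in $(x,u)$ for each value of the uncertainty, and $\mathbb X_{i,t}$, $\mathbb U_{i,t}$ and $\ell_i$ are convex.

### B. Problem formulation

The team cost is
$$J=\sum_i\ell_i+y^{\mathrm T}Hy,\qquad y=(y_1,\dots,y_M).\tag{1}$$

**Assumption 2.** $0\preceq H\preceq2I$, and each diagonal block $H_{ii}$ equals $I_k$.

This covers the formation cost of [3],
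$$\sum_i\sum_{t=1}^N\Big(\|x_i(t)\|_{Q_i}^2+\sum_{j\ne i}\|x_i(t)-x_j(t)\|^2_{Q_{ij}}\Big),$$
where all weights are positive semidefinite and $Q_{ij}=0$ for non-neighbors. If $G_i=Q_i+\sum_{j\neq i}(Q_{ij}+Q_{ji})\succ0$, take $y_i=(G_i^{1/2}x_i(t))_{t=1}^N$, so that $k=nN$. Input and terminal costs go into $\ell_i$. Define
$$\sigma=\|I-H\|_F^2,\qquad\lambda=\bar\lambda(H)\in[1,2],\qquad g=\max_i\bar\lambda\big((H^{-1})_{ii}\big)\ge1,$$
where $g$ is used only when $H\succ0$.

A network is *uniform* if $Q_i=qQ$ for all $i$ and $Q_{ij}+Q_{ji}=wQ$ on the edges of a simple graph, where $q\ge0$, $w>0$ and $Q\succeq0$. Let the degrees be $\delta_i\ge\delta\ge1$. The same choice of $y_i$ gives $H=(I-P)\otimes I_k$, where $P_{ij}=w/\sqrt{(q+w\delta_i)(q+w\delta_j)}$ on edges and $P_{ij}=0$ elsewhere. Hence
$$\sum_jP_{ij}^2\le1/\delta,\qquad\sigma\le kM/\delta.\tag{2}$$

### C. Asynchronous communication with delays

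Models and initial states are common knowledge, and the exchange that makes them so is not counted. The agents also share a random seed.

At time $t$, an agent may broadcast one message. Its decision and the content may depend on its own past disturbances, the earlier messages it has received, and the seed. The message reaches all agents after a possibly time-varying delay of at most $\tau$, in time for the choice of $u(t+\tau)$. Inputs depend on the agent's own past disturbances, the messages received, and the seed.

**Definition 1.** A *protocol* is such a rule that meets all constraints for every $d$ and every seed. Its *cost* is $\sup_d\mathbb EJ$, and its *load* is $\sup_d\mathbb E[\text{number of messages}]$, with expectations over the seed. It is *deterministic* if it ignores the seed, and *silent* if it sends nothing.

**Definition 2.** In a *$\tau$-delayed policy*, $u_i(t)$ is a function of the $d_i(s)$ with $s<t$ and of all $d_j(s)$ with $s<t-\tau$. The infimum of $\sup_dJ$ over feasible such policies is denoted by $V^\tau$.

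Thus $V^\tau$ is the min-max cost when everyone transmits everything at every step with delay $\tau$. In particular, $V^0$ is the centralized feedback min-max value, and $V^{\rm sil}:=V^N$ is the best deterministic silent cost. The lower bounds below hold for any fixed pattern of delays, including zero delay.

## III. Randomly Triggered Min-max DMPC

### A. Local min-max problem without messages

Given plans $c=(c_1,\dots,c_M)\in\mathbb R^{Mk}$, define Problem $\mathcal P_i(c)$ by
$$\min_{\pi_i\in\Pi_i}\sup_{d_i}\Big\{\ell_i+\|y_i\|^2+2\sum_{j\ne i}y_i^{\mathrm T}H_{ij}c_j+(\lambda-1)\|y_i-c_i\|^2\Big\}.$$
The first three terms are the part of (1) that involves agent $i$, with its neighbors held at their plans. The last term is a soft counterpart of the consistency constraint in [3]. With $h=(\lambda I-H)c$, put
$$\begin{aligned}S(c)&:=J+(y-c)^{\mathrm T}(\lambda I-H)(y-c)=c^{\mathrm T}h+\sum_iS_i(h_i),\\ S_i(h_i)&:=\ell_i+\lambda\|y_i\|^2-2h_i^{\mathrm T}y_i.\end{aligned}\tag{3}$$
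Then $S(c)\ge J$, and the objective of $\mathcal P_i(c)$ equals $S_i(h_i)$ plus a constant.

### B. Random scheduler and test functions

Each agent transmits independently with probability
$$p=\min\{1,\ C(1+\sigma)/M\},\tag{4}$$
where $C$ is fixed in Theorem 1. The messages are used to estimate a finite list of network averages, which we now construct. Scale the problem so that $b=1$. Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon/30$ and $\alpha=\eta^2/(8N)$.

*Trees.* A run of agent $i$ is a sequence of $2N$ moves
$$a_i(0),d_i(0),\dots,a_i(N-1),d_i(N-1).$$
The *prescription* $a_i(0)$ consists of causal rules giving $u_i(0),\dots,u_i(\tau)$ from the agent's own disturbances. For $t\ge1$, $a_i(t)$ is a rule giving $u_i(t+\tau)$ from $d_i(t),\dots,d_i(t+\tau-1)$. Inputs at times $N$ or later are omitted. For $\tau=0$, a prescription is simply an input.

The *nodes of level $s$* are the initial segments of length $s$ of runs generated by policies in $\Pi_i$. Every leaf describes a feasible trajectory, and every disturbance value is a legal move at an odd level. A feasible $\tau$-delayed policy selects all $a_i(t)$ from $d(0),\dots,d(t-1)$. It stays within these trees, as is seen by fixing the other agents' disturbances.

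*Finite reduction.* Round $\ell_i$ and $y_i$ to fixed finite $\eta$-nets of $[0,1]$ and of the unit ball. The *type* of a leaf is its rounded pair. The type of any other node is the set of types of its children. By backward induction, the number of types at each level is at most some $A=A(\eta,N,k)\ge3$.

A *reduced node* is the sequence of types along a path. Its children correspond to the members of its last type. It therefore has at most $A$ children, and each can be reached by a true move from any true node that it represents. Fix one such move in every case. The objects below depend on nodes only through their reductions.

*Tests and laws.* A joint node $z=(z_1,\dots,z_M)$ has all components at the same level. An *extension* of $z$ replaces each component by a child. A *test* is a function $\phi(z)=\frac1M\sum_i\phi_i(z_i)$ with $|\phi_i|\le1$.

A *law* $\nu$ of level $s$ assigns to each reduced node of that level a distribution on its children. For a test $\phi$ of level $s+1$, let $\nu\phi$ be its expected value after one move drawn from $\nu$. This is a test of level $s$.

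Let $E$ be the span of the eigenvectors of $I-H$ whose eigenvalues exceed $\eta$ in modulus, so that $\dim E\le\sigma/\eta^2$. Choose a $2\eta\sqrt M$-net $\mathcal Z$ of the ball of radius $2\sqrt M$ in $E$, with at most $(3/\eta)^{\dim E}$ points. The family $\mathcal F_{2N}$ consists of the following tests, evaluated on rounded values, and their negatives:
$$\phi_i=\tfrac12(\ell_i+\|y_i\|^2),\qquad\phi_i=\eta\,h_i^{\mathrm T}y_i\,\mathbf 1\{\|h_i\|\le1/\eta\}\quad(h\in\mathcal Z).\tag{5}$$

Put $K=\lceil2\log A/\alpha^2\rceil$ and $\beta=\sqrt{2\log A/K}\le\alpha$. Going backward in $s$, define two families.

- $\Theta_s$ contains, for each list $\phi^1,\dots,\phi^r\in\mathcal F_{s+1}$ with $0\le r<K$, the law that weights the children of $z_i$ in proportion to $\exp(\beta\sum_l\phi_i^l)$.
- $\mathcal F_s$ contains, for each list $\phi^1,\dots,\phi^K\in\mathcal F_{s+1}$, the tests $\pm\psi$, where $\psi_i(z_i)$ is the maximum of $\frac1K\sum_l\phi_i^l$ over the children of $z_i$.

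Counting with repetition, $|\Theta_s|\le|\mathcal F_{s+1}|^K$ and $|\mathcal F_s|\le2|\mathcal F_{s+1}|^K$. Hence, for some $C_1=C_1(\varepsilon,N,k)$ and all $s<2N$,
$$|\mathcal F_s|+|\Theta_s|\,|\mathcal F_{s+1}|\le e^{C_1(1+\sigma)}.\tag{6}$$
Finally, write $\varrho_s(z,z')=\max_{\phi\in\mathcal F_s}|\phi(z)-\phi(z')|$.

### C. Randomly triggered algorithm

All agents simulate the same virtual network, called the guide. It runs a feasible $\tau$-delayed policy $\hat\pi$ whose worst-case cost is at most $V^\tau+\eta M$. Let $z^s$ and $\hat z^s$ denote the real and virtual joint nodes. All draws are independent and are taken from the seed. Ties are broken by a fixed rule.

**Algorithm 1.** If $p=1$, everyone transmits and $\hat\pi$ is applied directly. Otherwise, both networks use the first prescriptions of $\hat\pi$, so that $z^1=\hat z^1$. Then, for $t=1,\dots,N-1$:

1. At time $t$, each agent broadcasts $d_i(0),\dots,d_i(t-1)$ with probability $p$.
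2. At time $t+\tau$, everyone reconstructs $z_i^{2t}$ for the senders, using the seed and the earlier laws. For a test $\chi$, put $\operatorname{est}(\chi)=\frac1{pM}\sum_{\text{senders}}\chi_i(z_i^{2t})$.
3. Extend $\hat z^{2t-1}$ by virtual disturbances that minimize $\max_{\phi\in\mathcal F_{2t}}|\phi(\hat z^{2t})-\operatorname{est}(\phi)|$. Apply $\hat\pi$ to obtain $\hat z^{2t+1}$.
4. Choose $\nu\in\Theta_{2t}$ that minimizes $\max_{\phi\in\mathcal F_{2t+1}}|\phi(\hat z^{2t+1})-\operatorname{est}(\nu\phi)|$.
5. Each agent draws a child of its own node from $\nu$ and uses the corresponding prescription $a_i(t)$.

Rounds with $t+\tau\ge N$ affect no input and are kept only for the analysis.

**Remark 1.** A real agent need not resemble its virtual copy, and most agents are never heard when $p$ is small. The algorithm matches only the network averages on which the future cost depends.

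## IV. Theoretical Analysis

**Lemma 3.** If $b=1$ and $\varrho_{2N}(z,z')\le\eta^2$, then $|J(z)-J(z')|\le29\eta M$.

*Proof.* Rounding changes the local costs by at most $\eta M$ and the quadratic term by at most $2\cdot2\sqrt M\cdot\eta\sqrt M$. It therefore suffices to prove the bound $19\eta M$ for rounded values.

Write $J=\sum_i(\ell_i+\|y_i\|^2)-y^{\mathrm T}(I-H)y$. By the first test in (5), the separable parts differ by at most $2\eta^2M$. The remaining difference is $(y-y')^{\mathrm T}(I-H)(y+y')$.

The matrix $I-H$ has norm at most $1$ on $E$ and at most $\eta$ on $E^\perp$. Thus $(I-H)(y+y')$ lies within $4\eta\sqrt M$ of some $h\in\mathcal Z$, and replacing it by $h$ causes an error of at most $8\eta M$.

In $h^{\mathrm T}(y-y')$, the blocks with $\|h_i\|>1/\eta$ contribute at most $2\eta\|h\|^2\le8\eta M$. By (5), the other blocks contribute at most $(M/\eta)\eta^2$. The total is at most $19\eta M$. ∎

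**Lemma 4.** Let $z$ and $z'$ be joint nodes of level $s$, and let $z^+$ extend $z$. Then some $\nu\in\Theta_s$ satisfies
$$\max_{\phi\in\mathcal F_{s+1}}|\phi(z^+)-\nu\phi(z')|\le\varrho_s(z,z')+\alpha.$$

*Proof.* Suppose not. For $r=1,\dots,K$, let $\nu^r$ be the law associated with $\phi^1,\dots,\phi^{r-1}$. Since $\mathcal F_{s+1}$ is closed under negation, we can choose $\phi^r\in\mathcal F_{s+1}$ with
$$\phi^r(z^+)-\nu^r\phi^r(z')>\varrho_s(z,z')+\alpha.\tag{7}$$
Let $\psi\in\mathcal F_s$ be the test associated with the full list. By its definition, $\frac1K\sum_r\phi^r(z^+)\le\psi(z)$. Lemma 2(1), applied at each $z_i'$, gives $\frac1K\sum_r\nu^r\phi^r(z')\ge\psi(z')-\alpha$. Averaging (7) now yields $\psi(z)-\psi(z')>\varrho_s(z,z')$, a contradiction. ∎

The next two lemmas concern silent protocols, with general $b$. Let $\mathcal C$ be the closed ball of radius $\sqrt{bM}$ in $\mathbb R^{Mk}$, and let $\Pi=\prod_i\Pi_i$. Let $\mu=(\mu_1,\dots,\mu_M)$ be a list of finitely supported distributions of the sequences $d_i$. Write $\mathbb E_\mu$ for expectation when the $d_i$ are independent with these distributions, and put
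$$\Gamma(\mu)=\min_{(c,\pi)\in\mathcal C\times\Pi}\mathbb E_\mu S(c).$$

**Lemma 5.** Some random pair $(c,\pi)\in\mathcal C\times\Pi$ satisfies $\sup_d\mathbb ES(c)\le\sup_\mu\Gamma(\mu)$. For convex agents, the pair can be taken deterministic.

*Proof.* By (3), under local policies $S(c)$ is a sum of terms that each involve at most one $d_i$. Hence $\mathbb E_\mu S(c)$ is affine in the list $\mu$. It is also continuous in $(c,\pi)$.

Apply Lemma 1, with $X$ the set of Radon probability measures on the compact space $\mathcal C\times\Pi$ under the weak-* topology. Lists of point masses represent every $d$, which gives the first claim. For convex agents, $\mathcal C\times\Pi$ is convex, and $S(c)$ is jointly convex because $0\preceq H\preceq\lambda I$. Lemma 1 then applies with $X=\mathcal C\times\Pi$. ∎

**Lemma 6.** Let $\theta\in(0,1]$ and $B=(\theta I-H)_+$. For every $\mu$ and every feasible centralized policy,
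$$\Gamma(\mu)\le\frac\lambda\theta\Big(\mathbb E_\mu J+b\sqrt{8\pi NM}\,\|B\|_F\Big).$$

*Proof.* **Choice of the plan.** Define $c(y)$ in an eigenbasis of $H$. At an eigenvalue $e<\theta$, put $r=\lambda(1-e/\theta)\le\lambda-e$, and multiply the coordinate of $y$ by $r/(\lambda-e)$. Set the other coordinates to zero. Then $c(y)\in\mathcal C$, and the corresponding vector $h=(\lambda/\theta)By$ lies in $\mathcal H:=(\lambda/\theta)B\mathcal C$.

For $e<\theta$, the coefficient of the squared coordinate in (3) is
$$\lambda-2r+\frac{r^2}{\lambda-e}\le\lambda-r=\frac{\lambda e}\theta.$$
For $e\ge\theta$, it is $\lambda\le\lambda e/\theta$. Therefore
$$S(c(y))\le(\lambda/\theta)J.\tag{8}$$

**Martingale decomposition.** Use the unreduced trees with $\tau=0$. For a node $z$ of agent $i$, let $W_i(z;h_i)$ be the least conditional expectation of $S_i(h_i)$, given the disturbances in $z$, over the policies in $\Pi_i$ that generate $z$. This function is $2\sqrt b$-Lipschitz in $h_i$.

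An input move cannot decrease $W_i$, because it shrinks the set of policies. Before a disturbance move, $W_i$ equals the conditional mean of its next value, because optimal continuations on different branches can be joined into one policy.

Along the centralized run, let $\xi_{i,t}(h_i)$ be the value of $W_i$ just before $d_i(t)$ minus its value just after. Telescoping gives, for all $c\in\mathcal C$ simultaneously,
$$S(c)\ge c^{\mathrm T}h+\sum_iW_i(\text{root};h_i)-\sum_{i,t}\xi_{i,t}(h_i)\ge\Gamma(\mu)-\sum_{i,t}\xi_{i,t}(h_i).$$
Together with (8), this yields
$$\Gamma(\mu)\le\frac\lambda\theta\mathbb E_\mu J+\mathbb E_\mu\sup_{h\in\mathcal H}\sum_{i,t}\xi_{i,t}(h_i).\tag{9}$$

**Gaussian comparison.** Order the pairs $(t,i)$ lexicographically. Starting from the last pair, replace each $\xi_{i,t}(h_i)$ by $\sqrt{8\pi b}\,\gamma_{i,t}^{\mathrm T}h_i$, where the $\gamma_{i,t}$ are independent standard Gaussian vectors. We claim that no replacement decreases the expected supremum.

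Condition on all earlier disturbances and on the Gaussian vectors already introduced. The other terms then form a fixed function $\Phi(h)$, and the current node $z$ of agent $i$ is fixed. By independence across agents, $d_i(t)$ has its conditional distribution under $\mu_i$.

Let $d'$ be a conditionally independent copy of $d_i(t)$. By Jensen's inequality, replacing $\xi_{i,t}$ by $W_i(zd';h_i)-W_i(zd_i(t);h_i)$ does not decrease the expected supremum. This difference is symmetric in distribution and $4\sqrt b$-Lipschitz. Averaging over its sign bounds the expected supremum by
$$\tfrac12\sup_{h,h'\in\mathcal H}\big\{\Phi(h)+\Phi(h')+4\sqrt b\,\|h_i-h_i'\|\big\}.$$
Now use $\|v\|=\sqrt{\pi/2}\;\mathbb E|\gamma_{i,t}^{\mathrm T}v|$ and move the expectation outside the supremum. The absolute value can be dropped by symmetry in $h$ and $h'$. The result is $\mathbb E\sup_h\{\Phi(h)+\sqrt{8\pi b}\,\gamma_{i,t}^{\mathrm T}h_i\}$, which proves the claim.

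With $\gamma$ standard Gaussian in $\mathbb R^{Mk}$, the last term of (9) is therefore at most
$$\sqrt{8\pi bN}\;\mathbb E\sup_{h\in\mathcal H}\gamma^{\mathrm T}h\le\sqrt{8\pi bN}\;\frac\lambda\theta\sqrt{bM}\,\|B\|_F.\qquad∎$$

**Theorem 1** (Random triggering). For every $\varepsilon\in(0,1)$, $N$ and $k$, there is a constant $C=C(\varepsilon,N,k)$ with the following property. Under Assumptions 1 and 2, for every delay bound $\tau$, Algorithm 1 always meets the constraints and has load at most $NC(1+\sigma)$. Moreover, for every $d$,
$$\Pr\{J\le V^\tau+\varepsilon bM\}\ge1-\varepsilon.$$
Its cost is thus at most $V^\tau+4\varepsilon bM$. On a uniform network, $p\le C(k+1)/\delta$.

*Proof.* Scale so that $b=1$. The case $p=1$ is immediate, so assume $pM=C(1+\sigma)<M$.

**Feasibility:** Every agent follows a path in its own tree, and $a_i(t)$ is available at time $t+\tau$, when it is needed. All constraints therefore hold, whatever the draws.

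**Performance:** Call round $t$ *good* if both of the following hold.

- The estimates of all $\phi\in\mathcal F_{2t}$, and of all $\nu\phi$ with $\nu\in\Theta_{2t}$ and $\phi\in\mathcal F_{2t+1}$, are within $\alpha$ of their values at $z^{2t}$.
- For the chosen law, $|\phi(z^{2t+1})-\nu\phi(z^{2t})|\le\alpha$ for all $\phi\in\mathcal F_{2t+1}$.

For fixed $d$, the node $z^{2t}$ depends only on earlier draws. By Lemma 2 and (6), the probability that some round is not good is at most
$$4N\exp\big((C_1-\alpha^2C/3)(1+\sigma)\big).$$
This is at most $\varepsilon$ for $C=3\alpha^{-2}(C_1+\log(4N/\varepsilon))$. Assume that all rounds are good, and put $e_s=\varrho_s(z^s,\hat z^s)$, so that $e_1=0$.

First apply Lemma 4 with $z=z^{2t-1}$, $z^+=z^{2t}$ and $z'=\hat z^{2t-1}$. Draw an extension of $\hat z^{2t-1}$ from the resulting law. By Lemma 2(2), (6) and the choice of $C$, all tests in $\mathcal F_{2t}$ are within $\alpha$ of their means with positive probability. Hence some virtual extension is within distance $e_{2t-1}+2\alpha$ of $z^{2t}$. Step 3 minimizes an estimate of this distance that is accurate to $\alpha$, so
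$$e_{2t}\le e_{2t-1}+4\alpha.$$

Next apply Lemma 4 with $z=\hat z^{2t}$, $z^+=\hat z^{2t+1}$ and $z'=z^{2t}$. Some law has error at most $e_{2t}+\alpha$, so the law chosen in Step 4 has error at most $e_{2t}+3\alpha$. After the draws in Step 5,
$$e_{2t+1}\le e_{2t}+4\alpha.$$

For the last disturbance, the existence argument alone gives a virtual leaf with $e_{2N}\le e_{2N-1}+2\alpha\le8N\alpha=\eta^2$. This leaf is a run of $\hat\pi$ under admissible disturbances, so its cost is at most $V^\tau+\eta M$. Lemma 3 gives $J\le V^\tau+30\eta M=V^\tau+\varepsilon M$.

The remaining claims follow from $J\le3M$, (2), (4) and $\delta<M$. ∎

**Remark 2.** The constant $C$ does not depend on $M$, $H$, $\tau$, the dynamics or the constraints. The proof gives $C=(2N\log A/\varepsilon)^{O(N)}$. For finite input and disturbance sets and $\tau=0$, $A$ can be any bound, at least three, on their sizes. In general, the reduction gives only a tower of exponentials for $A$.

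**Remark 3.** The additive error is also a relative error when disturbances are not negligible. Suppose that, after every history, two values of $d_i(N-1)$ produce outputs at least $2\Delta$ apart. Choosing between them by independent fair coins and using $H_{ii}=I$ gives $V^\tau\ge\Delta^2M$.

**Theorem 2** (Deterministic triggering). Under Assumptions 1 and 2, every deterministic protocol with load at most $m\le M$ has cost at least $V^{\rm sil}-9b\sqrt{mM}$.

*Proof.* We freeze the disturbance sequences of a growing set of agents, starting from the empty set. The invariant at time $t$ is the following: for all $d$ that agree with the frozen sequences, the messages sent before $t$ are the same, and their senders are exactly the frozen agents.

On this set of $d$, the transmission of agent $i$ at time $t$ depends on $d_i$ alone. If an unfrozen agent transmits for some $d_i$, freeze it at such a sequence. Doing this for all agents preserves the invariant.

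At the end, at most $m$ agents are frozen. Every other agent's inputs depend only on its own disturbances and define a member of $\Pi_i$. Give the frozen agents arbitrary members of $\Pi_i$. This is a deterministic silent protocol.

Compare its run under any $d$ with the original protocol's run after the frozen sequences are substituted into $d$. The two runs differ in at most $m$ agents. Their costs therefore differ by at most
$$bm+2\cdot2\sqrt{bM}\cdot2\sqrt{bm}\le9b\sqrt{mM}.\qquad∎$$

**Theorem 3** (Silence). Let Assumptions 1 and 2 hold.

1. For each $\theta\in(0,1]$, some silent protocol using the seed has cost at most
$$\frac\lambda\theta\Big(V^0+b\sqrt{8\pi NM}\,\|(\theta I-H)_+\|_F\Big).$$
On a uniform network, $\theta=1$ gives the bound $2\big(V^0+bM\sqrt{8\pi Nk/\delta}\big)$.
2. Suppose that the agents are convex and $H\succ0$. Then there is a plan $c$ such that any solutions of the problems $\mathcal P_i(c)$ form a deterministic silent protocol of cost at most $\lambda gV^0$.

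*Proof.* Part 1 follows from Lemmas 5 and 6, $J\le S(c)$ and (2).

For part 2, fix $\mu$ and a feasible centralized policy with output $y$. Let $\bar\pi_i$ be the average of agent $i$'s input over the other agents' disturbances. By convexity, $\bar\pi_i\in\Pi_i$, its output is $\mathbb E_\mu[y_i\mid d_i]$, and its expected local cost is at most $\mathbb E_\mu\ell_i$.

Put $c=\mathbb E_\mu y$ and $\zeta^i=\mathbb E_\mu[y\mid d_i]-c$. Evaluating (3) at $(c,\bar\pi)$ gives
$$\Gamma(\mu)\le\sum_i\mathbb E_\mu\ell_i+c^{\mathrm T}Hc+\lambda\sum_i\mathbb E_\mu\|\zeta_i^i\|^2.$$
The vectors $\zeta^i$ are independent and centered, and $y-c-\sum_i\zeta^i$ has zero mean given any one $d_i$. Hence
$$\mathbb E_\mu\,y^{\mathrm T}Hy\ge c^{\mathrm T}Hc+\sum_i\mathbb E_\mu\,\zeta^{i\mathrm T}H\zeta^i.$$
The minimum of $\zeta^{\mathrm T}H\zeta$ subject to $\zeta_i=v$ is $v^{\mathrm T}((H^{-1})_{ii})^{-1}v\ge\|v\|^2/g$. Thus $\Gamma(\mu)\le\lambda g\,\mathbb E_\mu J$, and so $\Gamma(\mu)\le\lambda gV^0$.

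Lemma 5 now provides a deterministic pair $(c,\pi)$ with $\sup_dS(c)\le\lambda gV^0$. By (3), replacing each $\pi_i$ with a solution of $\mathcal P_i(c)$ cannot increase this supremum. ∎

**Remark 4.** On a uniform network with $q>0$, put $\kappa=w\max_i\delta_i/q$. Then $I-P\succeq I/(1+\kappa)$ and $(I-P)^{-1}=I+P+P(I-P)^{-1}P$. By (2), $g\le1+(1+\kappa)/\delta$. The bound in Theorem 3(2) therefore depends on neither the horizon nor the state dimension.

**Theorem 4** (Sharpness). For every $\varepsilon\in(0,1)$, there are two linear agent models with polyhedral constraints and $N=2$, and constants $\rho\in(0,1)$ and $c_0>0$, with the following property. Take any $\delta\ge1$ and any disjoint union of complete bipartite graphs $K_{\delta,\delta}$. Place one model on each side, and use the uniform weights $q=1-\rho$ and $w=\rho/\delta$. Then:

1. $V^0\le(1+\varepsilon)M$.
2. Every protocol with load at most $c_0M/\delta$ has cost at least $(2-\varepsilon)M$.
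3. Every deterministic protocol with load at most $c_0M$ has cost at least $(2-\varepsilon)M$.

*Proof.* In this proof, put $\eta=\varepsilon/10$, $L=\lceil1/\eta\rceil$, $T^2=4/\eta^3$ and $1-\rho=\eta/(TL)^2$. Let $s_i=\pm1$ indicate the side of agent $i$.

**Agents:** The first disturbance is a coordinate vector $\mathbf e_j\in\mathbb R^L$, and $j$ is called the agent's label. At time 1, the agent chooses $v_i\in[0,L]^L$ and $r_i\ge0$ with $\sum_lr_{i,l}=L$. Its states are
$$x_i(0)=0,\qquad x_i(1)=(0,0,\mathbf e_j),\qquad x_i(2)=(s_iv_i,\ Tr_i,\ \mathbf e_j).$$
The terminal constraint is $v_i\ge r_i-L(\mathbf 1-\mathbf e_j)$, which amounts to $v_{i,j}\ge r_{i,j}$. Let $\ell_i=0$, and let $Q$ project onto the first two blocks. Both $b$ and $k$ depend only on $\varepsilon$.

Let $\langle\cdot\rangle$ denote the average over the $2\delta$ agents of one component. On that component, $P=\rho(\mathbf{11}^{\mathrm T}-ss^{\mathrm T})/(2\delta)$. Its cost per agent is therefore
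$$\begin{aligned}\bar J={}&\langle\|v\|^2\rangle+\rho\|\langle v\rangle\|^2-\rho\|\langle sv\rangle\|^2\\&+T^2\big(\langle\|r\|^2\rangle-\rho\|\langle r\rangle\|^2+\rho\|\langle sr\rangle\|^2\big).\end{aligned}\tag{10}$$

**Centralized cost:** Let $\omega_j$ be the fraction of agents in the component with label $j$. All agents use a common vector $r$, and those with label $j$ use $v=r_j\mathbf e_j$. By (10),
$$\bar J\le\sum_j(\omega_j+\omega_j^2)r_j^2+\eta.$$
If some $\omega_j=0$, choosing $r=L\mathbf e_j$ makes the sum zero. Otherwise, take $r_j$ proportional to $1/(\omega_j+\omega_j^2)$. The sum becomes $L^2/\sum_j(\omega_j+\omega_j^2)^{-1}$. Since $1/(\omega+\omega^2)$ is convex, this is at most $1+1/L$. Part 1 follows.

**A silent component:** With probability $1-\eta$, give all its agents one uniformly random label. With probability $\eta$, give them independent uniform labels. Fix deterministic local policies. Since $\langle\|v\|^2\rangle\ge\|\langle v\rangle\|^2+\|\langle sv\rangle\|^2$, equation (10) gives
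$$\bar J\ge(1+\rho)\|\langle v\rangle\|^2+T^2\big\langle\|r-\langle r\rangle\|^2\big\rangle.$$
Put $r^*=\mathbb E\langle r\rangle$ and $D=\mathbb E\langle\|r-r^*\|^2\rangle$. These are the same in both cases, because each label is uniform.

For independent labels, $\mathbb E\|\langle r\rangle-r^*\|^2\le D/(2\delta)$, so the second term has mean at least $T^2D/2$. For a common label $j$, the constraint gives $\|\langle v\rangle\|\ge r_j^*-\langle\|r-r^*\|\rangle$. The entries of $r^*$ average to one, so $\mathbb E\|\langle v\rangle\|\ge1-\sqrt D$.

If $D\ge\eta^2$, the independent case alone contributes $\eta T^2D/2\ge2$. Otherwise, the common case contributes at least $(1-\eta)^3(1+\rho)$. In both cases,
$$\mathbb E\bar J\ge2(1-\eta)^4.\tag{11}$$

**Few messages:** Use this label distribution independently on each component, and consider a protocol with load at most $m$. Fix the seed. Messages at time 0 do not depend on the labels. Call an agent *active* if it transmits at time 1 for some label. An active agent transmits with probability at least $1/L$, so the expected number of active agents is at most $Lm$.

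Given the seed and the labels of the other components, a component with no active agent uses deterministic local policies. By (11), the cost is at least $2(1-\eta)^4(M-2\delta Lm)$. Part 2 follows if $c_0\le\eta/(2L)$.

Finally, (11) gives $V^{\rm sil}\ge(2-8\eta)M$. Theorem 2 yields part 3 if also $9b\sqrt{c_0}\le2\eta$. ∎

**Remark 5.** In this family, $b$, $k$ and $N$ are fixed. For $\tau=0$ and small $\varepsilon$, Theorem 1 reaches cost $(1+2\varepsilon)M$ with load $O(M/\delta)$. The least load for that cost is thus $\Theta(M/\delta)$ with random triggering and $\Theta(M)$ with deterministic triggering. As $\delta\to\infty$, we have $g\to1$, and the additive term in Theorem 3(1) is $o(M)$. The factor two therefore cannot be lowered in either part of Theorem 3.

## V. Examples

The following examples are evaluated analytically.

*Nonconvex agents.* Take a complete graph with $q=0$ and $\ell_i=0$. Each agent sees a label in $\{1,\dots,L\}$, where $L\ge2$. It must then output an integer in that set different from its label.

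A centralized controller selects the rarest label and moves the agents holding it to an adjacent integer. This gives $V^0\le2M/L$. Every deterministic local rule takes at least two values, so independent fair choices between two labels give $V^{\rm sil}\ge M/4$.

By Theorem 2 with $b=L^2$, deterministic triggering with load at most $M/(72L^2)^2$ loses a factor of at least $L/16$. The seed in Theorem 3(1) is therefore essential.

*Sparse networks of convex agents.* The factor $g$ in Theorem 3(2) is necessary whenever $H=H_0\otimes I_k$. Choose an agent attaining $g$, and let its first disturbance force one coordinate of its final output to $\pm1$. Let the other agents choose that coordinate freely in a large interval. Set all other outputs and all local costs to zero.

Then $V^0=1/g$, while every silent protocol costs at least one. Hence the largest ratio $V^{\rm sil}/V^0$ over convex agents lies between $g$ and $\lambda g\le2g$. For the five-agent graph and stage weights of [3], $g\approx1.84$ and $\lambda g\approx3.15$.

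On a regular uniform network, $g$ is the largest expected number of visits of a random walk to its starting point, when the walk is stopped with probability $1/(1+\kappa)$ per step. Classical return probabilities [19] give the following limits as the network grows.

| Network | Limit of $g$ |
|---|---|
| Ring | $(1+\kappa)/\sqrt{1+2\kappa}$ |
| Two-dimensional torus | $\sim\pi^{-1}\log\kappa$ as $\kappa\to\infty$ |
| Three-dimensional torus | below $1.52$ for every $\kappa$ |

Thus communication can be arbitrarily valuable in a strongly coupled ring. For convex agents on a sufficiently large three-dimensional torus, it is worth at most a factor of $3.04$. A related dependence on dimension is known for stochastic coherence [20].

## VI. Conclusion

For decoupled nonlinear agents on a uniform network, with a shared channel and a fixed horizon, random triggering at a rate of order $1/\delta$ approaches the full-communication min-max cost. That order is necessary in general. Deterministic triggering can need a constant fraction of the agents to transmit. Silence with a shared seed loses at most a factor of two as the degree grows, and this factor is sharp.

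These results concern information and do not give an efficient algorithm. The guide needs a near-optimal policy for the whole network, and the constant in Theorem 1 grows rapidly with the horizon. The true dependence on the horizon, versions restricted to neighbor-to-neighbor links, and stability under receding-horizon operation remain open.
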